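# Network experiments with arbitrarily strong peer effects: a cube-root law for regression-based estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based guarantees for network experiments usually assume that interference decays with distance, which is verified in models of social interactions by restricting the peer effects. We study the Hájek, or weighted-least-squares, estimator of exposure effects with no decay condition and no bound on the peer effects. We assume independent treatments, bounded actions that are strategic complements in a potential game, and an outcome whose potential is within $\eta$ per unit of the maximum. We also assume overlap, and bounded mean squares for the exposure neighborhood sizes and for the treatments' effects on private payoffs. If $\eta\to0$, the estimator is consistent unless the estimand itself jumps as a function of an incentive common to all units. If that incentive is drawn from a bounded density, the mean absolute error is $O(n^{-1/3}+\sqrt\eta)$, and finite-sample confidence intervals follow. For the direct effect, no estimator has a better worst-case rate, even in the complex contagion model with fixed coefficients and degrees at most four. The upper bounds rest on a conservation law for spillovers that takes the place of decay.

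## 1 Introduction

Many network experiments are run because the behavior under study is expected to spread. Examples include insurance take-up (Cai, de Janvry and Sadoulet, 2015) and norms against conflict in schools (Paluck, Shepherd and Aronow, 2016). The stakes are highest when peer effects are strong enough to tip a whole community. Design-based theory has had little to say about this case.

The standard analysis compares outcomes across the values of an exposure mapping (Aronow and Samii, 2017). Sävje, Aronow and Hudgens (2021) proved consistency under unknown interference when most pairs of units are affected by no common treatment. Leung (2022a) allowed every treatment to affect every unit, provided that distant treatments matter little. He called this approximate neighborhood interference (ANI), and verified it for the complex contagion model under a condition that makes chains of influence die out. Gao and Ding (2023) showed that, under ANI and related rate conditions, a weighted-least-squares (WLS) fit supplies point estimates, standard errors and covariate adjustment. Their simulation parameters are chosen so that ANI holds.

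Later work refines variance estimation (Park and Wager, 2026; Yap, 2026) and develops minimax theory under neighborhood interference (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Results that allow strong, long-range interference either change the estimand (Choi, 2022) or use exchangeable or mean-field structure (Menzel, 2016; Bhattacharya and Sen, 2024). We know of no consistency theorem for the usual exposure effects on a general network with unrestricted peer effects.

We give one for potential games with strategic complementarities. This class contains the complex contagion model and the linear-in-means model with bounded actions, for every nonnegative peer coefficient. Strong peer effects create multiple equilibria, and one number summarizes the role of equilibrium selection: the amount $\eta$ per unit by which the potential of the realized outcome falls short of its maximum. Several classical selection theories give $\eta=0$. We index outcomes by a common incentive $\lambda$, such as a uniform subsidy or the intercept of the model.

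There are three main results. They assume independent treatments, overlap, and bounded mean squares for the exposure neighborhood sizes and the private payoff effects.

1. If $\eta\to0$, the WLS coefficient is consistent at every $\lambda$ at which the estimand is asymptotically continuous.
2. If $\lambda$ is drawn from a bounded density, the probability of an error larger than $\epsilon$ is at most a constant times
$$
\min\left\{1,\ \frac1{\sqrt{n\epsilon^3}}+\frac{\eta}{\epsilon^2}\right\}.\tag{1}
$$
The constant does not depend on the strength or range of the peer effects.
3. For the direct effect, (1) is also a minimax lower bound over all estimators. The optimal rate is therefore $n^{-1/3}+\sqrt\eta$, and uniformly consistent estimation is possible if and only if $\eta\to0$.

Gao and Ding (2023) simulate contagion by myopic best responses, for which $\eta$ need not vanish. For that dynamic, we show that no estimator is uniformly consistent when peer effects are strong. With Gaussian shocks, bounded degrees, fair-coin treatments and a random incentive, the regression is nevertheless consistent for the effect that holds $O_{\mathbb P}(\sqrt n)$ treatments fixed.

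Several tools are borrowed. The comparative statics go back to Topkis (1978). Crandall and Tartar (1980) observed that an order-preserving map that conserves an integral is an $L^1$ contraction. Averaging over a uniform external field is standard for the random field Ising model (Aizenman and Wehr, 1990; Chatterjee, 2015; Aizenman and Peled, 2019). The convexity argument familiar from that literature controls the average action at rate $n^{-1/4}$. We use the contraction to handle general local exposure mappings and to reach the optimal exponent $1/3$.

**Organization of the paper.** Section 2 describes the framework. Section 3 gives the conservation law and the upper and lower bounds. Section 4 treats covariate adjustment, and Section 5 treats logit and myopic dynamics. Section 6 applies the conservation law to global effects. All proofs are in the appendix.

**Notation.** For a function $g$ on $\{0,1\}^n$, let $\nabla_jg(d)$ be its value at $d_j=1$ minus its value at $d_j=0$, with the other coordinates fixed. Inequalities between vectors and the operations $\vee$, $\wedge$ and $(\cdot)_+$ are coordinatewise. We write $\iota$ for the vector of ones.

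## 2 Framework, estimator and assumptions

### 2.1 The experiment and the Hájek estimator

There are $n$ units on an undirected network with adjacency matrix $A$. Let $\mathcal N(i,K)$ be the set of units within path distance $K$ of $i$. Unit $i$ has a fixed potential outcome $Y_i(d,\lambda)\in[0,1]$ under assignment $d\in\{0,1\}^n$ and common incentive $\lambda\in\mathbb R$, measurable in $\lambda$. The experiment is run once, at one value of $\lambda$ and one random assignment $D$.

Let $T_i$ be an exposure mapping with values in a finite set, and let $\pi_i(t)=\mathbb P(T_i=t)$. The mapping may be misspecified.

**Assumption 1 (Design and exposure mapping).** The $D_i$ are independent, $T_i$ is a function of the treatments in $\mathcal N(i,K)$, and $\pi_i(t)\ge\underline\pi>0$ for all $i$ and $t$.

As in Leung (2022a) and Gao and Ding (2023), the estimands are the exposure means
$$
\mu(t;\lambda)=\frac1n\sum_{i=1}^n\mathbb E\{Y_i(D,\lambda)\mid T_i=t\}
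$$
and their contrasts. For $T_i=D_i$, the contrast $\tau(\lambda)=\mu(1;\lambda)-\mu(0;\lambda)$ is the direct effect.

The WLS fit of $Y_i$ on the exposure indicators with weights $1/\pi_i(T_i)$ returns the Hájek estimator
$$
\hat\mu(t;\lambda)=\frac{\sum_iw_iY_i(D,\lambda)}{\sum_iw_i},\qquad w_i=\frac{1(T_i=t)}{\pi_i(t)},
$$
where $0/0=0$.

### 2.2 Main assumptions

Unit $i$ chooses an action from a nonempty compact set $\mathcal Y_i\subseteq[0,1]$. Let $\mathcal Y=\prod_i\mathcal Y_i$.

**Assumption 2 (Strategic complementarity).** The units play a game with potential
$$
H(y;d,\lambda)=\sum_{i=1}^n\omega_i\{u_i(d)+\lambda\}y_i+\Phi(y),\qquad y\in\mathcal Y,\tag{2}
$$
where $\omega_i\ge1$ and $\Phi$ is continuous and supermodular: $\Phi(y\vee y')+\Phi(y\wedge y')\ge\Phi(y)+\Phi(y')$.

The Nash equilibria are the profiles at which no single unit can raise $H$ (Monderer and Shapley, 1996). Treatments act through the private benefits $u_i(d)$. These may be heterogeneous and nonlinear, and treatment effects on them may have either sign. The function $\Phi$ carries the peer effects. It is unknown, may be arbitrarily large, and need not respect the observed network.

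**Assumption 3 (Equilibrium selection).** For all $d$ and $\lambda$, $Y(d,\lambda)\in\mathcal Y$ and
$$
H(Y(d,\lambda);d,\lambda)\ge\max_{y\in\mathcal Y}H(y;d,\lambda)-n\eta .
$$

Subject to this inequality, the selection may depend on the assignment in any way. For binary actions, $\eta=0$ is the selection made by logit dynamics with vanishing noise (Blume, 1993), by robustness to incomplete information (Ui, 2001), and by global games (Frankel, Morris and Pauzner, 2003).

Besides $\underline\pi$ and $\eta$, our bounds involve two root mean squares:
$$
B^2=\frac1n\sum_{j=1}^n|\mathcal N(j,K)|^2,\qquad
L^2=\frac1n\sum_{j=1}^nL_j^2,\qquad\text{where } L_j=\max_d\sum_{i=1}^n\omega_i|\nabla_ju_i(d)| .
$$
Here $L_j$ measures the effect of treatment $j$ on private benefits before anyone responds. Neither $B$ nor $L$ involves $\Phi$.

**Example 2.1 (Complex contagion).** Let $\tilde A$ be the row-normalized adjacency matrix, with zero rows for isolated units. Leung (2022a) and Gao and Ding (2023) use the model
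$$
Y_i=1\Big\{\lambda+a_i+\xi d_i+\delta\sum_j\tilde A_{ij}d_j+\beta\sum_j\tilde A_{ij}Y_j>0\Big\},\tag{3}
$$
where $a_i$ absorbs covariates and errors. Take
$$
\omega_i=\max\Big(\sum_jA_{ij},1\Big),\qquad u_i(d)=a_i+\xi d_i+\delta(\tilde Ad)_i,\qquad \Phi(y)=\beta\sum_{i<j}A_{ij}y_iy_j .
$$
Switching $y_i$ from 0 to 1 changes $H$ by $\omega_i$ times the index in (3). So Assumption 2 holds for every $\beta\ge0$, and $L_j\le(|\xi|+|\delta|)\omega_j$. In particular, $L$ is bounded when the degrees have a bounded second moment.

**Example 2.2 (Linear-in-means).** In Example 2.1, take $\mathcal Y_i=[0,1]$ and subtract $\sum_i\omega_iy_i^2/2$ from $\Phi$. The best response is then the index in (3), clipped to $[0,1]$. Every $\beta\ge0$ is allowed, including $\beta\ge1$.

**Example 2.3 (Coordination within groups).** Suppose that
$$
\Phi(y)=\sum_i\phi_i(y_i)+\sum_{i<j}\beta_{ij}y_iy_j,\qquad\beta_{ij}=\beta_{ji}\ge0.\tag{4}
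$$
Partition the units into groups $C$, and let $\mathrm{cut}$ be the sum of $\beta_{ij}$ over pairs in different groups. For any two profiles,
$$
H(y')-H(y)=\sum_C\{H(y'_C,y_{-C})-H(y)\}+\sum_{\substack{i<j\\ \text{in different groups}}}\beta_{ij}(y_i'-y_i)(y_j'-y_j).
$$
Hence, if no group can raise the potential on its own, Assumption 3 holds with $\eta=\mathrm{cut}/n$.

## 3 Hájek estimator under strong peer effects

### 3.1 A conservation law for spillovers

Let $Y^*(d,\lambda)$ be an exact maximizer of (2).

**Proposition 3.1.** Under Assumption 2, each $Y_i^*(d,\lambda)$ is nondecreasing in $\lambda$, and for all $d$ and $d'$,
$$
\int_{-\infty}^{\infty}\sum_{i=1}^n\omega_i|Y_i^*(d,\lambda)-Y_i^*(d',\lambda)|\,\mathrm d\lambda\le\sum_{i=1}^n\omega_i|u_i(d)-u_i(d')|.
$$

One treatment may change the binary actions of $m$ units, at any distance from the treated unit. By Proposition 3.1, treatment $j$ can do so only on a set of incentives of measure at most $L_j/m$. Stronger peer effects can produce larger cascades, but only over narrower ranges of incentives.

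### 3.2 Guarantees at every incentive

Theorem 3.1 brackets the estimator between the values of the estimand at nearby incentives.

**Theorem 3.1.** Under Assumptions 1–3, fix $t$, $\lambda$, $h>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,
$$
\mu(t;\lambda-h)-r\le\hat\mu(t;\lambda)\le\mu(t;\lambda+h)+r,
$$
where
$$
r=\frac1{\underline\pi}\left\{\Big(2B+\frac{3L}h\Big)\sqrt{\frac{\log(4/\alpha)}{2n}}+\frac{6\eta}h\right\}.
$$

**Corollary 3.1.** Consider a sequence of experiments satisfying Assumptions 1–3, with $\underline\pi$ fixed, $B+L=o(\sqrt n)$ and $\eta\to0$.

(a) We have $\hat\mu(t;\lambda)-\mu(t;\lambda)=o_{\mathbb P}(1)$ at every $\lambda$ such that
$$\lim_{h\downarrow0}\limsup_n|\mu(t;\lambda\pm h)-\mu(t;\lambda)|=0.$$

(b) Every subsequence has a further subsequence along which the estimator is consistent at all but countably many $\lambda$.

Under these conditions, the regression can fail only at a tipping point, where an arbitrarily small change in the incentive changes the estimand by a fixed amount.

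### 3.3 The cube-root rate

An experimenter who controls the incentive can make tipping points unlikely by drawing it at random.

**Assumption 4 (Random incentive).** The incentive $\Lambda$ is independent of $D$ and has a density bounded by $f$.

The estimand is then the exposure mean at the incentive actually used. Put $\bar B=B/\underline\pi$, $\bar L=fL/\underline\pi$ and $\bar\eta=f\eta/\underline\pi$.

**Theorem 3.2.** Under Assumptions 1–4, for every $t$ and $\epsilon>0$,
$$
\mathbb E|\hat\mu(t;\Lambda)-\mu(t;\Lambda)|\le\frac{2\bar B}{\sqrt n}+3\Big(\frac{\bar L^2}n\Big)^{1/3}+6\sqrt{\bar\eta},\tag{5}
$$
$$
\mathbb P\{|\hat\mu(t;\Lambda)-\mu(t;\Lambda)|>\epsilon\}\le\frac{12\bar B^2}{n\epsilon^2}+\frac{16\bar L}{\sqrt{n\epsilon^3}}+\frac{128\bar\eta}{\epsilon^2}.\tag{6}
$$

By (6), the interval centered at $\hat\mu(t;\Lambda)$ with half-width
$$
\max\left\{\frac{6\bar B}{\sqrt{n\alpha}},\ \Big(\frac{48\bar L}{\alpha}\Big)^{2/3}n^{-1/3},\ 20\sqrt{\frac{\bar\eta}\alpha}\right\}
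$$
has coverage at least $1-\alpha$ over the draw of $(D,\Lambda)$. A union bound handles contrasts. The interval needs bounds on $L$ and $\eta$, but no bandwidth and no knowledge of $\Phi$. The constants are not optimized, so it is informative mainly in large experiments.

**Remark 3.1.** Theorem 3.2 also applies to experiments in which the incentive was not randomized. Take $\Lambda$ uniform on an interval. By Markov's inequality, the mean absolute error at a fixed $\lambda$ exceeds $M$ times the bound in (5) on at most a fraction $1/M$ of that interval.

### 3.4 Optimality

Theorem 3.3 shows that the slow rate is a feature of the problem. The estimators in it may use the network and every parameter except the intercepts $a_i$.

**Theorem 3.3.** Let the $D_i$ be independent fair coins, let $\Lambda$ be uniform on $[0,1]$ and independent of $D$, and let $\eta\in[0,1]$. Let $\mathcal P$ be either of the following classes of populations. In both, actions are binary, the $a_i$ are arbitrary, and the outcomes are Nash equilibria satisfying Assumption 3.

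(a) Model (3) with $\xi=2$, $\delta=0$ and $\beta=\beta_0$, a suitable absolute constant, on any network of maximum degree at most $\Delta=4$.

(b) Model (2) with $\omega_i=1$, $u_i(d)=a_i+\xi_id_i$ for $\xi_i\in\{0,2\}$, and $\Phi(y)=\sum_{i<j}\beta_{ij}A_{ij}y_iy_j$ for arbitrary $\beta_{ij}\ge0$. Here $A$ is any one network that contains a tree with maximum degree at most $\Delta$ and at least $n/\Delta$ leaves.

There are constants $c>0$ and $n_0$, depending only on $\Delta$, such that for all $n\ge n_0$, all $\epsilon\in(0,c]$ and every estimator $\hat\tau$ of the direct effect,
$$
\sup_{\mathcal P}\ \mathbb P\{|\hat\tau-\tau(\Lambda)|>\epsilon\}\ge\frac18\min\left\{1,\ \frac c{\sqrt{n\epsilon^3}}+\frac{c\,\eta}{\epsilon^2}\right\}.
$$

Part (b) covers every connected network with degrees between 3 and $\Delta$, for $\Delta\ge4$. Such a network has a spanning tree with at least $n/4$ leaves (Kleitman and West, 1991).

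In both classes, $B=1$, $L\le8$ and $\underline\pi=1/2$. Also, $(n\epsilon^2)^{-1}\le(n\epsilon^3)^{-1/2}$ for $n^{-1/3}\le\epsilon\le1$. Theorems 3.2 and 3.3 therefore show that (1) is the minimax error probability, up to constants, for all $\epsilon\le c$. They also give
$$
\inf_{\hat\tau}\sup_{\mathcal P}\ \mathbb E|\hat\tau-\tau(\Lambda)|\asymp n^{-1/3}+\sqrt\eta ,
$$
and the WLS fit attains this rate.

Applying Theorem 3.3 to the midpoint of an interval shows that every uniformly valid 95% interval has worst-case expected length at least of this order. In particular, no choice of kernel or bandwidth restores uniform root-$n$ inference.

**Remark 3.2.** The construction behind Theorem 3.3 explains the exponent. A community of $\epsilon n$ units that moves as one is tipped by the random assignment over a range of incentives of width about $(\epsilon n)^{-1/2}$. The population can hold $1/\epsilon$ such communities, with different tipping points. Their ranges have total width $(n\epsilon^3)^{-1/2}$, which is of order one at $\epsilon=n^{-1/3}$.

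**Remark 3.3.** The exception in Corollary 3.1 is necessary. Step 3 of the proof of Theorem 3.3, with $\epsilon=c$ and $\eta=0$, shows that no estimator is uniformly consistent at the fixed incentive $\lambda=0$.

## 4 Covariate adjustment

Let $\hat\mu_{\mathrm F}$ and $\hat\mu_{\mathrm L}$ be the coefficients of the exposure indicators in the additive and fully-interacted WLS fits of Gao and Ding (2023). The first fit adds centered covariates $x_i$. The second adds their products with the indicators.

**Proposition 4.1.** Suppose Assumption 1 holds with $\underline\pi$ fixed and $B=O(1)$. Suppose the $x_i$ are uniformly bounded, have fixed dimension and sum to zero, and that the smallest eigenvalue of $n^{-1}\sum_ix_ix_i^\top$ is bounded away from zero. Then $\hat\mu_{\mathrm F}-\hat\mu$ and $\hat\mu_{\mathrm L}-\hat\mu$ are $O_{\mathbb P}(n^{-1/2})$, uniformly over outcomes in $[0,1]$.

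Both adjusted fits therefore inherit the consistency and the rate in probability from Section 3. When tipping makes the error much larger than $n^{-1/2}$, these adjustments neither help nor harm to first order.

## 5 Other ways of reaching equilibrium

### 5.1 Logit dynamics

Suppose actions are binary and units revise them one at a time by logit choice on the potential, with noise level $\kappa>0$. The stationary law is proportional to $\exp\{H(y;d,\lambda)/\kappa\}$ (Blume, 1993). Let the observed outcome be one draw from this law, and let the expectation defining $\mu(t;\lambda)$ include that draw.

**Theorem 5.1.** For logit outcomes, under Assumptions 1, 2 and 4,
$$
\mathbb E|\hat\mu(t;\Lambda)-\mu(t;\Lambda)|\le\frac{2B+\sqrt{f\kappa}}{\underline\pi\sqrt n}+3\Big(\frac{\bar L^2}n\Big)^{1/3}.
$$

The cube-root rate thus holds at every fixed noise level. It needs no high-temperature condition.

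### 5.2 Myopic contagion

The myopic dynamic starts with no adopters and iterates (3) until nothing changes. For $\beta\ge0$, it selects the smallest solution of (3). A single seed can then decide the outcome over a wide range of incentives. This is the obstruction in Choi's (2022) example of one treatment that controls all outcomes.

**Proposition 5.1.** Let $n\ge8$ be divisible by four, and let the $D_i$ be independent fair coins. There are two populations following the myopic dynamic, with $\xi=2$, $\delta=0$ and $\beta=16$ on the same network of maximum degree four, such that the following holds. For every $\lambda\in[0,1]$ and every estimator, $\mathbb P\{|\hat\tau-\tau(\lambda)|>1/8\}\ge1/4$ in at least one of them.

With Gaussian shocks, as in the simulations of Gao and Ding (2023), a small set of influential treatments is the only possible obstruction.

**Theorem 5.2.** Consider the myopic dynamic for (3), with any $\beta\ge0$, on a network of maximum degree at most $\Delta$ with $n\ge2$. Suppose Assumptions 1 and 4 hold with fair-coin treatments. Let $a_i=\bar a_i+\nu_i$, where the $\bar a_i$ are fixed and the $\nu_i$ are independent standard normal variables, independent of $(D,\Lambda)$. There is a set of units $J$, determined by $(\nu,\Lambda)$, such that $\mathbb E|J|\le C\sqrt n$ and
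$$
\mathbb E\Big\{\hat\mu(t;\Lambda)-\frac1n\sum_{i=1}^n\mathbb E(w_iY_i\mid D_J,\nu,\Lambda)\Big\}^2\le\frac C{\log n}.
$$
The constant $C$ depends only on $(\Delta,K,\underline\pi,\xi,\delta,f)$.

For a unit whose $K$-neighborhood misses $J$, the summand equals $\mathbb E(Y_i\mid T_i=t,D_J,\nu,\Lambda)$. Apart from $O_{\mathbb P}(\sqrt n)$ units, the target is therefore the exposure mean with the treatments in $J$ held at their realized values. We do not claim that the logarithmic rate is sharp.

## 6 Extension to global effects

The conservation law also controls the bias of cluster randomization for the global effect
$$
\tau_{\mathrm G}(\lambda)=\frac1n\sum_i\{Y_i(\iota,\lambda)-Y_i(0,\lambda)\}.
$$
Leung (2022b) studied this estimand under spatial decay. Assign the groups of Example 2.3 to treatment by independent fair coins, and let
$$\hat\tau_{\mathrm G}=\frac2n\sum_i(2D_i-1)\Big(Y_i-\frac12\Big).$$

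**Proposition 6.1.** Suppose Assumptions 2–4 hold with $\eta=0$, $\Phi$ has the form (4), and $u_i(d)$ depends only on $d_i$. Then
$$
\mathbb E|\hat\tau_{\mathrm G}-\tau_{\mathrm G}(\Lambda)|\le\frac1n\Big(\sum_C|C|^2\Big)^{1/2}+\frac{4f\,\mathrm{cut}}n .
$$

The second term contains only the weight of the links between groups, with no social multiplier. On a square grid with bounded $\beta_{ij}$ and fixed $f$, square groups of side about $n^{1/4}$ give the rate $n^{-1/4}$.

We leave three questions open. Our results do not cover games with strategic substitutes. We do not identify the populations with strong peer effects in which a root-$n$ normal approximation survives. Nor do we know whether the conditioning in Theorem 5.2 can be removed on random geometric graphs.

## Appendix: proofs

We use two standard inequalities for a function $g$ of independent binary variables (Boucheron, Lugosi and Massart, 2013). The Efron–Stein inequality gives $\operatorname{Var}(g)\le\frac14\sum_j\mathbb E(\nabla_jg)^2$. McDiarmid's inequality gives $\mathbb P(g-\mathbb Eg>x)\le\exp(-2x^2/\sum_j\|\nabla_jg\|_\infty^2)$.

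### A.1 Auxiliary results and proof of Proposition 3.1

**Lemma A.1.** Let $y$ maximize $v^\top y+\Phi(y)$ over $\mathcal Y$ to within $s$, and let $y'$ maximize $v'^\top y+\Phi(y)$ to within $s'$. Then $(v'-v)^\top(y-y')_+\le s+s'$.

*Proof.* Compare $y$ with $y\wedge y'$, and $y'$ with $y\vee y'$. Since $y-y\wedge y'=y\vee y'-y'=(y-y')_+$,
$$
v^\top(y-y')_+\ge\Phi(y\wedge y')-\Phi(y)-s,\qquad
-v'^\top(y-y')_+\ge\Phi(y\vee y')-\Phi(y')-s'.
$$
Add the two inequalities and use supermodularity. ∎

**Lemma A.2.** Suppose that $y(u,\lambda)\in[0,1]^n$ and $F(u,\lambda)\in\mathbb R$, defined for $u\in\mathbb R^n$ and $\lambda\in\mathbb R$, satisfy the following for all $u\le u'$ and $\lambda<\lambda'$:

1. $y(u,\lambda)\le y(u',\lambda')$;
2. $F(u,\lambda')-F(u,\lambda)=\int_\lambda^{\lambda'}\omega^\top y(u,s)\,\mathrm ds$;
3. $0\le F(u',\lambda)-F(u,\lambda)\le\omega^\top(u'-u)$.

Then, for all $u$ and $u'$,
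$$\int\sum_i\omega_i|y_i(u,\lambda)-y_i(u',\lambda)|\,\mathrm d\lambda\le\sum_i\omega_i|u_i-u_i'|.$$

*Proof.* First let $u\le u'$. By property 1, $y(u',\cdot)$ is nondecreasing, and $y(u,\lambda)\le y(u',\lambda)$ at each of its continuity points. By properties 2 and 3, the integral over $[-R,R]$ equals
$$
\{F(u',R)-F(u,R)\}-\{F(u',-R)-F(u,-R)\}\le\omega^\top(u'-u).
$$
Let $R\to\infty$. For general $u$ and $u'$, apply this bound to the pairs $(u,u\vee u')$ and $(u',u\vee u')$ and add. ∎

*Proof of Proposition 3.1.* Let $F(u,\lambda)$ be the maximum of $\sum_i\omega_i(u_i+\lambda)y_i+\Phi(y)$ over $\mathcal Y$, and let $y(u,\lambda)$ be any maximizer.

Lemma A.1 with $s=s'=0$ gives property 1, because $v'-v$ has positive coordinates. This holds for every choice of maximizers, so for each $u$ any two choices agree at all but countably many $\lambda$. The function $F(u,\cdot)$ is convex with subgradient $\omega^\top y(u,\lambda)$, which gives property 2. Property 3 holds because $\mathcal Y\subseteq[0,1]^n$. Apply Lemma A.2 to $u(d)$ and $u(d')$. ∎

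### A.2 Proofs of the upper bounds in Section 3

Fix $t$ and drop it from the notation. Define
$$
S(\lambda)=\frac1n\sum_iw_iY_i(D,\lambda),\qquad S^*(\lambda)=\frac1n\sum_iw_iY^*_i(D,\lambda),\qquad W=\frac1n\sum_iw_i-1 .
$$
Then $\mathbb ES(\lambda)=\mu(\lambda)$ and $\mathbb EW=0$. Put $\mu^*(\lambda)=\mathbb ES^*(\lambda)\in[0,1]$. Both $S^*$ and $\mu^*$ are nondecreasing. Since $S=\hat\mu(1+W)$ and $\hat\mu\in[0,1]$, we have $|\hat\mu-S|\le|W|$.

**Comparison with smoothed maximizers.** Fix $h>0$ and let $\rho=\eta/(\underline\pi h)$. By Lemma A.1 and $\omega_i\ge1$,
$$
\sum_i\{Y_i(d,\lambda)-Y_i^*(d,\lambda+h)\}_+\le\frac{n\eta}h,\qquad\sum_i\{Y_i^*(d,\lambda-h)-Y_i(d,\lambda)\}_+\le\frac{n\eta}h .
$$
Hence $S^*(\lambda-h)-\rho\le S(\lambda)\le S^*(\lambda+h)+\rho$. Taking expectations,
$$
\mu^*(\lambda-h)-\rho\le\mu(\lambda)\le\mu^*(\lambda+h)+\rho.\tag{7}
$$
Define the mean-zero variable
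$$Z(\lambda)=\frac1h\int_\lambda^{\lambda+h}\{S^*(s)-\mu^*(s)\}\,\mathrm ds.$$
By monotonicity, $S^*(\lambda+h)\le Z(\lambda+h)+\mu^*(\lambda+2h)$ and $S^*(\lambda-h)\ge Z(\lambda-2h)+\mu^*(\lambda-2h)$. Thus
$$
\mu^*(\lambda-2h)+Z(\lambda-2h)-|W|-\rho\le\hat\mu(\lambda)\le\mu^*(\lambda+2h)+Z(\lambda+h)+|W|+\rho.\tag{8}
$$
Combining (7) and (8),
$$
|\hat\mu(\lambda)-\mu(\lambda)|\le U(\lambda)+G(\lambda)+2\rho,\tag{9}
$$
where
$$
U(\lambda)=|W|+\max\{|Z(\lambda+h)|,|Z(\lambda-2h)|\},\qquad G(\lambda)=\mu^*(\lambda+2h)-\mu^*(\lambda-2h).
$$

**The effect of one treatment.** Let $m_j=|\mathcal N(j,K)|$. Changing $d_j$ changes at most $m_j$ of the weights, and all weights lie in $[0,1/\underline\pi]$. Therefore
$$
|\nabla_jW|\le\frac{m_j}{n\underline\pi},\qquad|\nabla_jZ(\lambda)|\le\frac{m_j+q_j(\lambda)}{n\underline\pi},\qquad
q_j(\lambda)=\frac1h\int_\lambda^{\lambda+h}\sum_i|\nabla_jY_i^*(d,s)|\,\mathrm ds.\tag{10}
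$$
For every $d$, Proposition 3.1 gives
$$
\sup_\lambda q_j(\lambda)\le\frac{L_j}h,\qquad\int q_j(\lambda)\,\mathrm d\lambda\le L_j,\qquad\text{and hence}\qquad\int q_j(\lambda)^2\,\mathrm d\lambda\le\frac{L_j^2}h.\tag{11}
$$
The last bound has $h$ in the denominator where the pointwise bound has $h^2$. This improves the exponent from $1/4$ to $1/3$.

*Proof of Theorem 3.1.* Put $\zeta=\underline\pi^{-1}\sqrt{\log(4/\alpha)/(2n)}$. By (10), (11) and McDiarmid's inequality, each of the four events
$$
W>B\zeta,\qquad-W>B\zeta,\qquad Z(\lambda+h)>(B+L/h)\zeta,\qquad-Z(\lambda-2h)>(B+L/h)\zeta
$$
has probability at most $\alpha/4$. By (7), $\mu^*(\lambda+2h)\le\mu(\lambda+3h)+\rho$ and $\mu^*(\lambda-2h)\ge\mu(\lambda-3h)-\rho$. Insert these bounds in (8) and replace $h$ by $h/3$. ∎

*Proof of Corollary 3.1.* For fixed $h$ and $\alpha$, we have $r\to0$, which gives (a).

For (b), Helly's selection theorem gives a further subsequence along which $\mu^*$ converges pointwise to a nondecreasing function. That function has at most countably many discontinuities. At any other $\lambda$, $\lim_{h\downarrow0}\lim_nG(\lambda)=0$. For fixed $h$, we have $\rho\to0$, and $U(\lambda)=o_{\mathbb P}(1)$ by (10), (11) and McDiarmid's inequality. Now use (9). ∎

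*Proof of Theorem 3.2.* Put $x=fh$, so that $\rho=\bar\eta/x$. Apply the Efron–Stein inequality at each $\lambda$ and integrate against the density of $\Lambda$. By (10), (11) and Minkowski's inequality, for any fixed shift $s$,
$$
\|W\|_2\le\frac{\bar B}{2\sqrt n},\qquad\|Z(\Lambda+s)\|_2\le\frac{\bar B+\bar L/\sqrt x}{2\sqrt n}.
$$
It follows that $\sqrt n\,\|U(\Lambda)\|_2\le\frac{1+\sqrt2}2\bar B+\bar L/\sqrt{2x}$, and so
$$
\mathbb EU(\Lambda)^2\le\frac{3\bar B^2+\bar L^2/x}n .
$$
Since $\mu^*$ is nondecreasing with values in $[0,1]$, we have $\int G(\lambda)\,\mathrm d\lambda\le4h$. Thus $\mathbb EG(\Lambda)\le4x$.

By (9), the mean absolute error is at most
$$
\frac{2\bar B}{\sqrt n}+\frac{\bar L}{\sqrt{nx}}+4x+\frac{2\bar\eta}x .
$$
The choice $x=\max\{\frac14(\bar L^2/n)^{1/3},\sqrt{\bar\eta/2}\}$ gives (5).

For (6), take $x=\max\{\bar L/(2\sqrt{n\epsilon}),\,8\bar\eta/\epsilon\}$. Then $2\rho\le\epsilon/4$, so the error probability is at most
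$$
\mathbb P\{U(\Lambda)>\epsilon/2\}+\mathbb P\{G(\Lambda)>\epsilon/4\}\le\frac{12\bar B^2}{n\epsilon^2}+\frac{4\bar L^2}{nx\epsilon^2}+\frac{16x}\epsilon .
$$
This is at most the right side of (6). If $\bar L=\bar\eta=0$, let $x\downarrow0$ in both arguments. ∎

### A.3 Proof of Theorem 3.3

It suffices to treat $\epsilon\ge n^{-1/2}$. At $\epsilon=n^{-1/2}$ the asserted bound equals $1/8$ for large $n$, and the error probability can only grow as $\epsilon$ falls.

Let $k$ be the smallest even integer that is at least $5n\epsilon$. For large $n_0$ and small $c$,
$$
\max(16,\Delta)<k\le6n\epsilon\le n/(2\Delta).
$$
Put $\Gamma=5\Delta^2$.

**Step 1: blocks that move as one.** We construct $M\ge n/(\Gamma k)$ disjoint blocks with no interaction between them. Each block has a connected core and $k$ followers, and each follower interacts with one core unit. The links used inside blocks have a common coefficient $\beta\ge2$. Units outside the blocks have no interactions and $a_i=-4$, so they never adopt for $\lambda\in[0,1]$. Put $\lambda_b=(b-1)/M$.

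A follower $j$ has $\omega_j=1$ and $u_j(d)=-\beta-3/2+2d_j$. For $\lambda\in[0,1]$, its best response is to adopt exactly when it is treated and its core neighbor adopts. It then adds $1/2+\lambda$ to the potential.

Call a block *off* if nobody in it adopts. Call it *on* if its adopters are exactly the core and the treated followers. We choose the cores so that the following hold for all $d$ and $\lambda\in[0,1]$:

- The potential of block $b$ is maximized by one of these two states, and the off state is a Nash equilibrium.
- The potential of the on state minus that of the off state is $X_b+s_b(\lambda-\lambda_b)$, where $0<s_b\le\Gamma k$.
- The variable $X_b$ is a linear combination of the $d_i-1/2$ in the block. Its coefficients are nonnegative, and equal $1/2+\lambda$ for the followers.

*Class (a).* There is an absolute constant $h_0\in(0,1]$ such that, for every even $k\ge4$, some 3-regular graph on $k$ vertices satisfies $|\partial Q|\ge h_0\min(|Q|,k-|Q|)$ for every vertex set $Q$. Here $\partial Q$ is the set of edges leaving $Q$. This follows from Bollobás (1988) for large $k$, and from connectedness for the finitely many other $k$.

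Use this graph as each core, and attach one follower $i'$ to each core unit $i$. Take $M=\lfloor n/(2k)\rfloor$ and $\beta=\beta_0=20/h_0$. Core units have $\omega_i=4$, and we set $a_i=-\frac38\beta-\frac{17}{16}-\frac98\lambda_b$.

Suppose the adopting core units form the set $Q$ and the followers respond optimally. Since $Q$ contains $(3|Q|-|\partial Q|)/2$ edges, the potential of the block is
$$
\sum_{i\in Q}g_i-\frac\beta2|\partial Q|,\tag{12}
$$
where
$$
g_i=8\Big(d_i-\frac12\Big)+\Big(\frac12+\lambda\Big)\Big(d_{i'}-\frac12\Big)+\frac92(\lambda-\lambda_b).
$$
We have $|g_i|<10=\beta h_0/2$. So a set with $0<|Q|\le k/2$ is worse than the empty set, and a set with $k/2<|Q|<k$ is worse than the whole core. The off state is an equilibrium because $u_i(d)+\lambda<0$ for every unit. The three properties hold with $s_b=9k/2$.

*Class (b).* Delete the leaves of the given tree and root the remainder. Say that a subtree carries the deleted leaves attached to it. Repeatedly remove a minimal descendant subtree that carries at least $k$ leaves. Each removed subtree carries at most $\Delta k$ leaves, and fewer than $k$ leaves remain at the end. So we obtain at least $n/(2\Delta^2k)$ subtrees.

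At most $n/(4\Delta^2k)$ of these subtrees have more than $4\Delta^2k$ vertices. Use the others as cores, each with $k$ of its leaves as followers. Each core has at least two vertices, because $k>\Delta$. Set $\beta_{ij}=\beta$ on the tree links inside blocks, and $\beta_{ij}=0$ elsewhere.

In a core with $m$ units, let $e_i$ be the number of core neighbors of $i$ in the tree. Set $\xi_i=0$ and
$$
a_i=-\frac{\beta e_i}2-\lambda_b-\Big(\frac12+\lambda_b\Big)\frac k{2m}.
$$
The potential again has the form (12), with $g_i$ that do not depend on $\beta$ and that sum to
$$
\Big(\frac12+\lambda\Big)\sum_{\text{followers }j}\Big(d_j-\frac12\Big)+\Big(m+\frac k2\Big)(\lambda-\lambda_b).
$$
The core is connected and each $e_i\ge1$. So, for sufficiently large $\beta$, only the empty set and the whole core can be optimal, and the off state is an equilibrium. The three properties hold with $s_b=m+k/2$.

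**Step 2: a family of populations.** Define the disjoint windows $I_b=[\lambda_b,\lambda_b+\sigma)$, where
$$
\sigma=\min\left\{\frac1M,\ \frac{\max(\sqrt k/16,\,n\eta)}{\Gamma k}\right\}.
$$
Each $z\in\{0,1\}^M$ defines a population as follows.

- If $z_b=0$, lower the intercepts in block $b$ until the off state is its unique maximizer for all $d$ and all $\lambda\le1$.
- If $z_b=1$, keep the intercepts from Step 1. For $\lambda\in I_b$, let the block be on if
$$
X_b\ge-\min\{s_b(\lambda-\lambda_b),\sqrt k/16\},\tag{13}
$$
and off otherwise.

In all remaining cases, each block plays an exact maximizer, chosen without reference to the other blocks.

Rule (13) can fail to maximize the potential only when $s_b(\lambda-\lambda_b)>\sqrt k/16$, and then only by choosing the off state. In that case the definition of $\sigma$ gives $s_b(\lambda-\lambda_b)\le n\eta$. Since $X_b<0$ there, the loss of potential is at most $n\eta$. At most one window contains $\lambda$, so Assumption 3 holds. All outcomes are Nash equilibria, and so each population belongs to $\mathcal P$.

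**Step 3: two populations that often produce the same data.** Fix $\lambda\in I_b$, and compare two populations that differ only in $z_b$.

The variable $X_b$ is symmetric, so (13) has probability at least $1/2$. The event (13) is increasing in every treatment. Hence, when $z_b=1$, each follower has direct effect at least $1/2$, and each core unit has a nonnegative direct effect. When $z_b=0$, all these effects are zero. The two values of $\tau(\lambda)$ therefore differ by at least $k/(2n)>2\epsilon$.

Given the core treatments, $X_b$ lies on a lattice with spacing at least $1/2$. Its atoms are those of a Binomial$(k,1/2)$ variable, so each is at most $k^{-1/2}$. Thus
$$
\mathbb P\big(|X_b|\le\sqrt k/16\big)\le\frac{1+\sqrt k/4}{\sqrt k}\le\frac12 .
$$
By symmetry, (13) fails with probability at least $1/4$. On that event the two populations produce identical data, so the estimator errs by more than $\epsilon$ in at least one of them. The two error probabilities at $\lambda$ therefore average at least $1/8$.

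**Step 4: averaging.** Average over a uniformly distributed $z$ and over $\Lambda$. Some population then has error probability at least $M\sigma/8$. Since $M\ge n/(\Gamma k)$ and $k\le6n\epsilon$,
$$
M\sigma\ge\min\left\{1,\ \frac n{2\Gamma^2k^2}\Big(\frac{\sqrt k}{16}+n\eta\Big)\right\}\ge\min\left\{1,\ \frac c{\sqrt{n\epsilon^3}}+\frac{c\,\eta}{\epsilon^2}\right\}
$$
for a sufficiently small $c$ depending only on $\Delta$. ∎

### A.4 Proofs of the results in Sections 4–6

*Proof of Proposition 4.1.* In either fit, the normal equation for the indicator of $t$ shows that its coefficient equals
$$
\hat\mu(t)-\Big(\frac{\sum_iw_ix_i}{\sum_iw_i}\Big)^{\!\top}\hat\gamma(t),
$$
where $\hat\gamma(t)$ is the fitted slope. By the Efron–Stein inequality, the averages of $w_i$, $w_ix_i$ and $w_ix_ix_i^\top$ are within $O_{\mathbb P}(n^{-1/2})$ of $1$, $0$ and $n^{-1}\sum_ix_ix_i^\top$.

With probability tending to one, both normalized Gram matrices therefore have eigenvalues bounded away from zero. The normalized right sides of the normal equations are bounded because $Y_i\in[0,1]$. So $\hat\gamma(t)=O_{\mathbb P}(1)$ uniformly over outcomes, and the claim follows. ∎

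*Proof of Theorem 5.1.* Let $y(u,\lambda)$ be the mean of the logit law with private benefits $u$, and let $F(u,\lambda)$ be $\kappa$ times the logarithm of its normalizing constant. Then
$$
\frac{\partial F}{\partial u_i}=\omega_iy_i,\qquad\frac{\partial F}{\partial\lambda}=\omega^\top y,\qquad\frac{\partial y_i}{\partial u_j}=\frac{\omega_j}\kappa\operatorname{Cov}(Y_i,Y_j).
$$
The law is log-supermodular, so these covariances are nonnegative (Fortuin, Kasteleyn and Ginibre, 1971). The three properties in Lemma A.2 follow.

The argument for (5) now applies to $\bar S=n^{-1}\sum_iw_iy_i(u(D),\Lambda)$, with these means in place of both $Y$ and $Y^*$ and with $\eta=0$. Since $|\hat\mu-\bar S|\le|W|+|S-\bar S|$, it remains to bound the last term. Nonnegativity of the covariances gives
$$
\operatorname{Var}(S\mid D,\Lambda)\le\frac1{(n\underline\pi)^2}\sum_{i,j}\omega_j\operatorname{Cov}(Y_i,Y_j\mid D,\Lambda)=\frac\kappa{(n\underline\pi)^2}\,\frac{\partial}{\partial\lambda}\sum_iy_i .
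$$
The derivative is nonnegative and integrates to at most $n$. Hence $\mathbb E(S-\bar S)^2\le f\kappa/(n\underline\pi^2)$. ∎

*Proof of Proposition 5.1.* Take a connected 3-regular core with $n/2$ units, and attach one follower to each. Give followers $a_i=-35/2$ and core units $a_i=-7/2$. In this first population nobody ever adopts, so $\tau(\lambda)=0$.

In the second population, raise the intercept of core unit 1 to $-3/2$. If $D_1=0$, nobody adopts. If $D_1=1$, unit 1 adopts. One adopting neighbor suffices for any core unit, so the whole core adopts, as do the treated followers. Hence $\tau(\lambda)=1/4+1/n$.

The two populations produce the same data when $D_1=0$. Their error probabilities therefore sum to at least $1/2$. ∎

*Proof of Theorem 5.2.* Write $R=\xi I+\delta\tilde A$, with columns $R_j$, and $v=a+RD+\Lambda\iota$. The myopic outcome is $Y_i=\chi_i(v)$ for a nondecreasing Borel function $\chi_i$.

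*Total influence.* Let $\chi$ be smooth and nondecreasing, with values in $[0,1]$. Let $v^0$ be the value of $v$ at $D_j=0$. Then
$$
|\nabla_j\chi(v)|\le\int_0^1\sum_l|R_{lj}|\,\partial_l\chi(v^0+sR_j)\,\mathrm ds .
$$
For $s\in[0,1]$, the standard normal density $\varphi$ on $\mathbb R^n$ satisfies
$$
\varphi(z-sR_j)=e^{s(1-s)\|R_j\|^2/2}\varphi(z)^{1-s}\varphi(z-R_j)^s\le e^{\|R_j\|^2/8}\{\varphi(z)+\varphi(z-R_j)\}.
$$
So, given $(D_{-j},\Lambda)$, the density of $v^0+sR_j$ is at most $2e^{\|R_j\|^2/8}$ times that of $v$. Also, $\|R_j\|^2\le\xi^2+\Delta\delta^2$ and $\sum_j|R_{lj}|\le|\xi|+|\delta|$. Therefore
$$
\sum_j\mathbb E|\nabla_j\chi(v)|\le C\,\mathbb E\sum_l\partial_l\chi(v)\le Cf .
$$
The last step holds because $\sum_l\partial_l\chi$ is the derivative with respect to $\Lambda$, and it integrates to at most one. Since $v$ has a density, mollification and dominated convergence extend the bound to each $\chi_i$.

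Put $I_j=\mathbb E(|\nabla_jS|\mid\nu,\Lambda)$ and $I_+=\sum_jI_j$. As in (10),
$$|\nabla_jS|\le\frac{m_j+\sum_i|\nabla_jY_i|}{n\underline\pi},$$
so $\mathbb EI_+\le C$. The set $J=\{j:I_j>n^{-1/2}\}$ thus satisfies $\mathbb E|J|\le C\sqrt n$.

*Approximation by a function of $D_J$.* This part is the argument of Friedgut (1998). Condition on $(\nu,\Lambda)$, and let $\hat S(Q)$ denote the Fourier–Walsh coefficients of $S$. The mean square of $S-\mathbb E(S\mid D_J)$ is $\sum_{Q\not\subseteq J}\hat S(Q)^2$.

We have $|\nabla_jS|\le1/\underline\pi$ and $\sum_Q|Q|\hat S(Q)^2=\frac14\sum_j\|\nabla_jS\|_2^2$. So the sets with $|Q|>q$ contribute at most $I_+/(\underline\pi q)$.

The hypercontractive inequality states that $\sum_{|Q|\le q}\hat g(Q)^2\le3^q\|g\|_{4/3}^2$ for every $g$ (O'Donnell, 2014, Chapter 9). Apply it to $g=\nabla_jS/2$ for each $j\notin J$. The remaining sets then contribute at most
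$$
3^q\sum_{j\notin J}\|\nabla_jS\|_{4/3}^2\le3^q\underline\pi^{-1/2}\sum_{j\notin J}I_j^{3/2}\le3^q\underline\pi^{-1/2}n^{-1/4}I_+ .
$$
Take $q=\lceil(\log_3n)/8\rceil$ and average over $(\nu,\Lambda)$. Finally, use $|\hat\mu-S|\le|W|$ and $\mathbb EW^2\le C/n$. ∎

*Proof of Proposition 6.1.* Fix the assignment and a group $C$, and let $D_C$ be the group's treatment. Given the outcomes outside $C$, the outcomes inside maximize the within-group potential with private benefits $u_i(D_C)+\omega_i^{-1}\sum_{j\notin C}\beta_{ij}Y_j$. These benefits lie between
$$
u_i^-=u_i(D_C)\qquad\text{and}\qquad u_i^+=u_i(D_C)+\omega_i^{-1}\sum_{j\notin C}\beta_{ij}.
$$
The same holds under the assignment $D_C\iota$. By Lemma A.1, for almost every $\lambda$, both outcome profiles on $C$ lie between the within-group maximizers for $u^-$ and $u^+$. Lemma A.2, applied within the group, gives
$$
\int\sum_{i\in C}|Y_i(D,\lambda)-Y_i(D_C\iota,\lambda)|\,\mathrm d\lambda\le\sum_{i\in C,\,j\notin C}\beta_{ij}.
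$$
Aizenman and Peled (2019) use a comparable bound on boundary effects.

Let $\tilde\tau$ be $\hat\tau_{\mathrm G}$ with $Y_i(D_C\iota,\Lambda)$ in place of $Y_i(D,\Lambda)$ for $i\in C$. Summing the last display over groups gives $\mathbb E|\hat\tau_{\mathrm G}-\tilde\tau|\le4f\,\mathrm{cut}/n$. Given $\Lambda$, the variable $\tilde\tau$ has mean $\tau_{\mathrm G}(\Lambda)$ and is a sum of independent group terms bounded in absolute value by $|C|/n$. Its conditional variance is therefore at most $n^{-2}\sum_C|C|^2$. ∎
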